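\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\title{Order Optimal One-Shot Distributed Learning:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In one-shot distributed learning, $m$ machines hold $n$ i.i.d.\ loss functions each, and a server estimates the minimizer of the expected loss from one message per machine. Sharifnassab, Salehkaleybar and Golestani showed that their Multi-Resolution Estimator (MRE) attains the order optimal error $\tilde O\big(m^{-1/\max(d,2)}n^{-1/2}\big)$ in dimension $d$, using messages of $O(\log(mn))$ bits. We give a short proof of this theorem for the same algorithm, with the same order of failure probability and half the error bound. The existing proof first shows that every grid point receives enough messages. We dispense with that step: when Hoeffding's bound is averaged over the random number of messages, the resolution level cancels, and one estimate covers all grid points. Hoeffding's inequality is the only result we quote.
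\end{abstract}

\section{Introduction}
When training data is spread over many devices, communication often limits what can be learned from it. An extreme case is the one-shot model. Here each of $m$ machines draws $n$ loss functions from a common unknown distribution and speaks to a server only once. From these short signals, the server has to locate the minimizer $\theta^*$ of the expected loss.

The main theorem of \citet{SSG19} states that the Multi-Resolution Estimator (called MRE-C-$\log$ there, and MRE here) finds $\theta^*$ within distance $\tilde O\big(m^{-1/\max(d,2)}n^{-1/2}\big)$, except with probability $\exp\big(-\Omega(\log^2(mn))\big)$. The purpose of this paper is to give a simpler proof of that theorem (cf.\ Theorem~\ref{th:main}).

\subsection{Background}
\citet{ZDW13} analyzed the average of the machines' empirical minimizers. Under smoothness assumptions on second derivatives they obtained the error bound $O(1/\sqrt{mn}+1/n)$, which does not vanish for fixed $n$.

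\citet{SSG19} removed this limitation by letting the server reconstruct the gradient of the expected loss on a tree of nested grids. Their analysis (Appendices C--F of that paper) passes through three successive events. First, many machines agree on a cube that contains $\theta^*$. Second, given this, a multiplicative Chernoff bound shows that the number of signals at each node exceeds a threshold that depends on its level. Third, given these counts, Hoeffding's inequality is applied separately to the root and to the other nodes, and the failure probabilities are carried down the tree by induction.

\citet{SSG21} proved a lower bound that matches this rate up to logarithmic factors, and extended the algorithm to longer signals. \citet{SSGnc} treated non-convex losses. The upper bounds in both works again begin the analysis of the tree with a lower bound on the number of signals per node. We know of no analysis of MRE that avoids this step.

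\subsection{Our contributions}
Our proof rests on one cancellation. A node at level $l$ is sampled with probability $q$ proportional to $4^{-l}$. The reports about it have scale $2^{-l}$, so the average of $N$ reports misses a fixed tolerance with probability at most $2d\,e^{-aN}$, where $a\le1$ is proportional to $4^{l}$. If $M$ machines take part, then $N$ is binomial, and
\[
\E\big[e^{-aN}\big]=\big(1-q(1-e^{-a})\big)^M\le e^{-Mqa/2}.
\]
The product $qa$ does not depend on $l$. This computation replaces the second and third events above. It needs no thresholds for the counts, no Chernoff bound and no induction, and it covers the root and the empty nodes along with all others.

We also repair the first step. The proof of Lemma~1 in \citep{SSG19} applies Hoeffding's inequality at the empirical minimizer, which depends on the samples being averaged. It also takes the empirical gradient to vanish there, which can fail on the boundary. A standard covering argument avoids both problems.

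The algorithm, the pigeonhole argument for the winning cube, and the final comparison of two leaves are due to \citet{SSG19}. Handling a random number of summands through its generating function is classical \citep[Chapter XII]{Feller}. Our contribution is to observe that this device reduces the analysis of the whole tree to a single estimate.

\subsection{Outline}
Section~\ref{sec:problem} fixes the model. Section~\ref{sec:main} recalls the algorithm and states the theorem, and Section~\ref{sec:discussion} comments on the bound. The appendices contain the complete proof.

\section{Problem Definition}\label{sec:problem}
Let $P$ be an unknown distribution on a family $\mathcal F$ of real functions on $\Theta=[-1,1]^d$, with finite expected loss $F(\theta)=\E_{f\sim P}[f(\theta)]$. Each of $m$ machines receives $n$ functions, all drawn independently from $P$, and sends one signal to a server. The server returns an estimate $\hat\theta$ of the minimizer $\theta^*$ of $F$.

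Norms are Euclidean unless marked otherwise, and logarithms are to base $2$. Asymptotic statements refer to $mn\to\infty$, with $d$ and the constant $\lambda$ below held fixed.

\begin{assumption}\label{ass}
The family $\mathcal F$ and the distribution $P$ have the following properties.
\begin{itemize}
\item Each $f\in\mathcal F$ is differentiable, $\|\nabla f\|\le1$ on $\Theta$, and $\nabla f$ is $1$-Lipschitz.
\item For some $\lambda>0$ and all $x,y\in\Theta$, we have $F(y)\ge F(x)+\nabla F(x)^T(y-x)+\lambda\|y-x\|^2$.
\item The point $\theta^*$ is interior to $\Theta$, so that $\nabla F(\theta^*)=0$.
\end{itemize}
\end{assumption}

\citet{SSG19} further assume that each $f$ is convex and bounded by $\sqrt d$. We use neither condition.

\section{Algorithm and Main Result}\label{sec:main}
We first recall the estimator of \citet{SSG19} and then bound its error. Throughout, $mn>16$ and
\[
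L=\log(mn),\qquad D=\max(d,2),\qquad r=\frac{L}{\sqrt n},\qquad
\delta=4\sqrt d\,\Big(\frac{L^5}{m}\Big)^{1/D}.
\]
Let $t$ be the least non-negative integer with $2^{-t}\le\delta$.

\subsection{The MRE algorithm}
The signal of machine $i$ is a triple $(s,p,\Delta)$.
\begin{itemize}
\item Part $s$: The machine finds a minimizer $\theta^i\in\Theta$ of the sum of its first $\lfloor n/2\rfloor$ functions. It takes $s$ to be a point of the grid $r\mathbb Z^d$ nearest to $\theta^i$.

\item Part $p$: For $l=0,\dots,t$, cut $C_s=s+[-r,r]^d$ into $2^{dl}$ equal cubes, and call their centers the \emph{nodes} of level $l$. Inclusion of cubes makes the nodes a tree, with root $s$ and leaves at level $t$. A node $p$ of level $l\ge1$ is at distance $\sqrt d\,r2^{-l}$ from its parent $p'$. Using fresh randomness, the machine picks a level $l$ with probability proportional to $2^{(d-2)l}$, and then a uniform node $p$ of that level. A given node of level $l$ is thus picked with probability
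\[
q_l=\frac{4^{-l}}{Z},\qquad\text{where } Z=\sum_{j=0}^t2^{(d-2)j}.
\]

\item Part $\Delta$: Write $\Delta_p(f)=\nabla f(p)-\nabla f(p')$, with the second term omitted at the root. The machine reports the average $\Delta$ of $\Delta_p(f)$ over its remaining $k=\lceil n/2\rceil$ functions.
\end{itemize}

The server finds the most frequent first part $s^*$. For each node $p$ in the tree of $s^*$, it averages the third parts of the $N_p$ signals that begin with $(s^*,p)$; an empty average is $0$. It defines $\hat\nabla F(p)$ as the sum of these averages along the path from the root to $p$. Its output $\hat\theta$ is a leaf that minimizes $\|\hat\nabla F\|$. All ties are broken by fixed rules.

Two details need a convention. First, $C_s$ may extend beyond $\Theta$. A gradient at a point outside $\Theta$ then means the gradient at its projection onto $\Theta$, and the output is projected likewise. Since projection is $1$-Lipschitz, gradients remain $1$-Lipschitz on all of $\R^d$.

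Second, $\Delta$ must be rounded. The proof in \citep{SSG19} treats it as exact. We allow an arbitrary error of at most $\delta/(4\sqrt n)$ in each entry, which includes the exact case. (Rounding errors add up along a path, so the accuracy has to account for the number of levels, as it does in \citep{SSGnc}.) Because $\delta/(4\sqrt n)\ge1/\sqrt{mn}$, the signal fits in $O(d\log(mn))$ bits.

\subsection{The error bound}
\begin{theorem}\label{th:main}
Under Assumption~\ref{ass}, the output of MRE satisfies
\[
\Pr\left(\|\hat\theta-\theta^*\|>
\frac{4d\,\log^{\frac5{\max(d,2)}+1}(mn)}{\lambda\,m^{\frac1{\max(d,2)}}\,n^{\frac12}}\right)
\le\exp\Big(-\Omega\big(\log^2(mn)\big)\Big).
\]
\end{theorem}

This is Theorem~1 of \citet{SSG19}, with $4d$ in place of $8d$. We prove it in Appendix~\ref{app:main}. The first halves of the samples place $\theta^*$ in $C_{s^*}$. The second halves make the average at every node accurate to one common tolerance. The averages then telescope to an estimate of $\nabla F$ at the leaves, and strong convexity turns a small gradient into a small distance.

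\begin{corollary}
For every fixed $j\ge1$,
\[
\E\big[\|\hat\theta-\theta^*\|^j\big]\le\big(1+o(1)\big)\left(\frac{4d\,L^{5/D+1}}{\lambda\,m^{1/D}\sqrt n}\right)^j.
\]
\end{corollary}

Indeed, the error never exceeds $2\sqrt d$, and the failure probability in Theorem~\ref{th:main} decays faster than any power of $mn$.

\section{Discussion}\label{sec:discussion}
We have shown that one tail estimate controls all nodes of the MRE tree. Its exponent is of order at least $m\delta^2/(L^2Z)$, and this expression explains the parameters of the algorithm. The sum $Z$ is bounded for $d=1$, logarithmic for $d=2$, and of order $\delta^{2-d}$ for $d\ge3$, which is where $\max(d,2)$ comes from. Of the five logarithms in the definition of $\delta$, two pay for sharing the error among the levels, one pays for the number of terms in $Z$, and two give the failure probability.

The estimate concerns one node at a time and uses no independence between nodes. It may therefore be useful for variants in which a machine reports on several nodes. The lower bound of \citet{SSG21} is a separate result, which we neither use nor reprove. Our argument leaves the logarithmic gap between the two bounds as it was.

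\appendix
\section*{Appendices}

\section{Proof of Theorem~\ref{th:main}}\label{app:main}
Put $u=\sqrt d\,\delta/(4\sqrt n)$ and $h=\sqrt d\,r\delta=4Lu$. Rounding moves a report by at most $u$, and the error bound to be proved is $h/\lambda$.

We use two standard facts. If $\bar X$ is the average of $K$ independent random vectors in $\R^d$ of norm at most $b$, then the inequality of \citet[Theorem 2]{Hoeffding}, applied to each coordinate, gives
\begin{equation}\label{eq:hoeffding}
\Pr\big(\|\bar X-\E\bar X\|\ge v\big)\le2d\exp\Big(-\frac{Kv^2}{2db^2}\Big),\qquad v>0.
\end{equation}
Adding the strong convexity inequalities for $(\theta,\theta^*)$ and $(\theta^*,\theta)$ gives
\begin{equation}\label{eq:convex}
2\lambda\|\theta-\theta^*\|^2\le\nabla F(\theta)^T(\theta-\theta^*),\qquad\theta\in\Theta.
\end{equation}
By dominated convergence $\nabla F=\E[\nabla f]$. So $\nabla F$ is $1$-Lipschitz, and \eqref{eq:convex} implies $\lambda\le1/2$.

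Let $\mathcal E$ be the event that $\|\theta^i-\theta^*\|_\infty<r/2$ for every machine $i$.

\begin{lemma}\label{lem:local}
The event $\mathcal E$ fails with probability at most $2dm\,\big(2\sqrt{dn}/\lambda\big)^d\,e^{-\lambda^2L^2/(24d)}$.
\end{lemma}

This is a covering argument; see Appendix~\ref{app:local}. From now on, condition on the first $\lfloor n/2\rfloor$ functions of all machines, and suppose that they satisfy $\mathcal E$. This fixes $s^*$ and the number $M$ of machines that report it. Every reported $s$ satisfies $\|s-\theta^*\|_\infty<r$, and at most $2^d$ points of $r\mathbb Z^d$ do so. Hence
\[
\theta^*\in C_{s^*}\qquad\text{and}\qquad M\ge m/2^d.
\]

If $\delta\ge1$, the root is the only leaf, and the error is at most $\sqrt d\,r\le h/\lambda$. So let $\delta<1$. Then $2^{t+1}\le4/\delta\le m^{1/D}$. Consequently the tree has at most $2^{d(t+1)}\le m$ nodes, and
\begin{equation}\label{eq:size}
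2^t\delta\le2,\qquad t+1\le L,\qquad Z\le L\,(2/\delta)^{D-2}.
\end{equation}
Let $\bar\Delta_p$ be the average that the server would form at node $p$ without rounding.

\begin{lemma}\label{lem:node}
Under this conditioning, every node $p$ in the tree of $s^*$ satisfies
\[
\Pr\big(\|\bar\Delta_p-\Delta_p(F)\|\ge u\big)\le2d\,e^{-L^2/16}.
\]
\end{lemma}

This is the cancellation described in the introduction; see Appendix~\ref{app:node}. By a union bound, except with probability $2dm\,e^{-L^2/16}$, the server's actual average at every node $p$ is within $2u$ of $\Delta_p(F)$. The increments $\Delta_p(F)$ telescope along a path from the root, so at every leaf $p$,
\[
\|\hat\nabla F(p)-\nabla F(p)\|\le2u(t+1)\le h/2.
\]
Let $\hat p$ be the leaf chosen by the server, and let $p^*$ be a leaf whose cube contains $\theta^*$. Then $\|\nabla F(p^*)\|\le\|p^*-\theta^*\|\le\sqrt d\,r2^{-t}\le h$. Using \eqref{eq:convex}, the identity $\nabla F(\hat\theta)=\nabla F(\hat p)$, and the minimality of $\hat p$, we get
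\[
2\lambda\|\hat\theta-\theta^*\|
\le\|\nabla F(\hat p)\|
\le\|\hat\nabla F(\hat p)\|+\frac h2
\le\|\hat\nabla F(p^*)\|+\frac h2
\le\|\nabla F(p^*)\|+h
\le2h.
\]
Removing the conditioning, we conclude that
\[
\Pr\big(\|\hat\theta-\theta^*\|>h/\lambda\big)
\le2dm\,\big(2\sqrt{dn}/\lambda\big)^d\,e^{-\lambda^2L^2/(24d)}+2dm\,e^{-L^2/16}.
\]
Both prefactors are $e^{O(L)}$, so the right side is $\exp\big(-\Omega(L^2)\big)$. \qed

\section{Proof of Lemma~\ref{lem:local}}\label{app:local}
If $n=1$, then $r/2=L/2>2$, and $\mathcal E$ always holds. Let $n\ge2$. Cut $\Theta$ into $J^d$ equal cubes, where $J=\lceil4\sqrt d/(\lambda r)\rceil\le2\sqrt{dn}/\lambda$. Every point of $\Theta$ is then within $\lambda r/4$ of one of their centers.

Fix a machine $i$, and let $g$ be the average gradient of its first $\lfloor n/2\rfloor\ge n/3$ functions. Since $\theta^i$ is a minimizer over the convex set $\Theta$, we have $g(\theta^i)^T(\theta^i-\theta^*)\le0$. Together with \eqref{eq:convex} and the Cauchy--Schwarz inequality, this gives
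\[
2\lambda\|\theta^i-\theta^*\|\le\|\nabla F(\theta^i)-g(\theta^i)\|.
\]
If $\|\theta^i-\theta^*\|\ge r/2$, the right side is at least $\lambda r$. As $\nabla F-g$ is $2$-Lipschitz, its norm is then at least $\lambda r/2$ at one of the centers. At a fixed center, \eqref{eq:hoeffding} bounds the probability of this by $2d\,e^{-\lambda^2L^2/(24d)}$. Summing over the $J^d$ centers and the $m$ machines proves the lemma. \qed

\section{Proof of Lemma~\ref{lem:node}}\label{app:node}
Let $l$ be the level of $p$. The vectors $\Delta_p(f)$ have mean $\Delta_p(F)$ and norm at most $b$, where $b=1$ for $l=0$ and $b=\sqrt d\,r2^{-l}$ otherwise. Since $1/k\le\min(1,r^2)$, we have $b^2/k\le d\,r^24^{-l}$ at every level.

The second halves of the samples are independent of the first halves and of the chosen nodes. Hence, given $N_p\ge1$, the vector $\bar\Delta_p$ is an average of $kN_p$ independent copies of $\Delta_p(f)$, and \eqref{eq:hoeffding} yields
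\[
\Pr\big(\|\bar\Delta_p-\Delta_p(F)\|\ge u\;\big|\;N_p\big)\le2d\,e^{-aN_p},
\qquad\text{where } a=\frac{4^lu^2}{2d^2r^2}=\frac{4^l\delta^2}{32\,dL^2}.
\]
For $N_p=0$ this bound holds trivially. By \eqref{eq:size} we have $a\le1$, and so $1-e^{-a}\ge a/2$. Since $N_p$ is binomial with parameters $M$ and $q_l$,
\[
\E\big[e^{-aN_p}\big]=\big(1-q_l(1-e^{-a})\big)^M\le e^{-Mq_la/2}.
\]
The factor $4^{-l}$ in $q_l$ cancels the factor $4^l$ in $a$. From $M\ge m/2^D$, the bound on $Z$ in \eqref{eq:size}, and the identity $m\delta^D=4^Dd^{D/2}L^5$, we obtain
\[
\frac{Mq_la}{2}=\frac{M\delta^2}{64\,dL^2Z}\ge\frac{m\,\delta^D}{16\,d\,4^DL^3}\ge\frac{L^2}{16},
\]
which is the required exponent. \qed

\end{document}
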